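\documentclass[conference,draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\pr}[1]{\operatorname{Pr}\left\{#1\right\}}
\newcommand{\mkv}{\leftrightarrow}
\newcommand{\dle}{\mathrel{\dot\le}}
\newcommand{\dge}{\mathrel{\dot\ge}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{The Exact Strong Converse Exponent of Secure Lossy Source Coding
under a Worst-Case Leakage Constraint}
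\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the lossy compression of a finite memoryless source for a legitimate decoder (Bob) when an eavesdropper (Eve) also reads the message and both have side information. Villard and Piantanida found the rate-distortion-equivocation region of this problem. We determine how fast codes fail outside it. The joint law of the source and the side information is arbitrary. A positive limit on the leakage rate is imposed for every source sequence, up to a fixed tolerance on the noise in Eve's observation. Under this constraint, we give a single-letter formula for the exact exponent of the largest probability that Bob meets his distortion level. The formula vanishes exactly on the Villard--Piantanida region, and it becomes Watanabe's Wyner--Ziv exponent when secrecy is dropped. The proof also gives an exponential strong converse for the equivocation itself. When the two observations are conditionally independent given the source, we further find the exact exponent for the criterion that counts excess leakage as a failure. A binary example shows that a second coding layer can strictly improve the exponent even when Eve's side information is a degraded version of Bob's.
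\end{abstract}

\section{Introduction}

Suppose that an encoder (Alice) describes a source over a public link of limited rate. A legitimate decoder (Bob) combines the description with his own correlated observation to estimate the source. An eavesdropper (Eve) holds another observation and reads the same description. Alice has to keep Bob's distortion low while telling Eve as little as possible. When these requirements are incompatible on average, a code might still meet them on some blocks, and one would like to know how often.

Without Eve this is the problem of Wyner and Ziv~\cite{wz}. Its secure lossless version was studied in~\cite{pr,gep}. Villard and Piantanida~\cite{vp} characterized the tradeoff between rate, expected distortion and equivocation for arbitrary side information. Later work changed the model by adding coded side information~\cite{vp13}, side information at the encoder~\cite{chia}, a shared key~\cite{ghourchian}, or a distortion measure at Eve~\cite{scp}. The converse in~\cite{vp} bounds only averages. It does not exclude codes that beat the region on a constant fraction of the blocks.

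Sharper converses are available for neighboring problems. The exponent of correct decoding in lossless coding with side information is due to Oohama and Han~\cite{oh}. Oohama~\cite{oohama} proved an exponential strong converse for Wyner--Ziv coding. Tyagi and Watanabe~\cite{tw}, extending an idea of Gu and Effros~\cite{ge}, obtained strong converses for this problem and for the wiretap channel by a change of measure. The work closest to ours is that of Watanabe~\cite{watanabe}, who found the exact Wyner--Ziv exponent. More recently, Cheng, Hirche and Tomamichel~\cite{cht} found the strong converse exponent of wiretap channels under a fidelity criterion. Second-order results have appeared for Wyner--Ziv coding~\cite{zhou,cao} and for one-way key agreement~\cite{cao}. We know of no published result that gives the exponent for the lossy problem of~\cite{vp}.

In this paper, we find that exponent for arbitrary side information when a positive leakage limit is imposed on every source sequence. We also prove, with no secrecy assumption on the code, that outside the region of~\cite{vp} it is exponentially unlikely for a block to meet both the distortion level and the equivocation level. For conditionally independent observations we find a second exact exponent, in which excess leakage is allowed but counts as a failure. The converse combines the change of measure and the penalized Markov conditions of~\cite{oohama,tw,watanabe} with auxiliary variables adapted from~\cite{vp}. Its additional step is a separate change of Eve's channel, whose effect on Bob's terms must be controlled. The codes consist of randomly permuted copies of a single cell, a device due to Ahlswede~\cite{ahlswede}. We build the cell by quantizing Bob's observation in two layers.

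Section II gives the definitions and the main results, and Section III treats special cases. The proofs are in Section IV. Section V works out a binary example and Section VI concludes.

\subsection*{Notations}
All alphabets are finite and logarithms are to base $2$. We write $x_k^n=(x_k,\dots,x_n)$ and $x^n=x_1^n$. A Markov chain is written $X\mkv Y\mkv Z$. Relative entropy is $\KL(\cdot\|\cdot)$. For conditional laws it is averaged over the conditioning variables under the first law. The binary entropy and binary relative entropy are $h_2(\cdot)$ and $d_2(\cdot\|\cdot)$, and $a\star b=a(1-b)+(1-a)b$. The relation $x_n\dle y_n$ means $x_n\le 2^{o(n)}y_n$. We use the standard estimates on sizes and probabilities of type classes~\cite[Ch.~2]{ck}.

\section{Problem Definition and Main Results}

\subsection{Problem Definition}

Alice, Bob and Eve observe $A^n$, $B^n$ and $E^n$. The triples $(A_i,B_i,E_i)$ are i.i.d.\ with law $P$ on $\cA\times\cB\times\cE$, and $P(a)>0$ for every $a$. Let $d:\cA\times\hat\cA\to[0,\infty)$ be a distortion measure with smallest value $d_{\min}$. It is extended to sequences by averaging.

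\begin{defi}
An \emph{$(n,R)$-code} consists of an encoder $f(w|a^n)$ with at most $2^{nR}$ messages and a decoder $g(\hat a^n|w,b^n)$. Both may be randomized. The message is denoted by $W$ and Bob's output by $\hat A^n$.
\end{defi}

In~\cite{vp}, a triple $(R,D,\Delta)$ of nonnegative numbers belongs to the region $\cR^*$ if, for every $\epsilon>0$, some deterministic $(n,R+\epsilon)$-code has $\bE\, d(A^n,\hat A^n)\le D+\epsilon$ and $H(A^n|WE^n)\ge n(\Delta-\epsilon)$. By~\cite[Theorem~1]{vp}, this holds if and only if there are a Markov chain $U\mkv V\mkv A\mkv(B,E)$ and a function $\hat A(V,B)$ with
\begin{equation}\label{eq:vp}
R\ge I(V;A|B),\quad D\ge\bE\, d(A,\hat A),\quad
\Delta\le\big[H(A|VB)+I(A;B|U)-I(A;E|U)\big]_+ .
\end{equation}
An equivocation rate $\Delta$ corresponds to a leakage rate $L=H_P(A|E)-\Delta$.

A limit on the average leakage has no effect on exponents, since Alice may ignore secrecy on a fraction $1/n$ of the blocks. We therefore impose the limit on each source sequence.

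\begin{defi}\label{def:secure}
A code is \emph{$(L,\delta)$-secure} if there is a conditional law $s(w|e^n)$ such that, for all $a^n$ and $w$,
\[
\pr{f(w|a^n)>2^{nL}s(w|E^n)\ \middle|\ A^n=a^n}\le\delta .
\]
\end{defi}

For a deterministic encoder, this says that Eve can compute from $E^n$ alone a list of at most $2^{nL}$ messages which, for every $a^n$, contains $W$ with probability at least $1-\delta$. The definition is a conditional version of approximate max-information~\cite{dwork}, and its meaning is similar to that of maximal leakage~\cite{iwk}. Let $Z$ be any randomized function of the source. Bounding $f$ by $2^{nL}s$ shows that every guess $\hat Z(W,E^n)$ satisfies
\[
\pr{\hat Z(W,E^n)=Z}\le\delta+2^{nL}\max_{z(\cdot)}\pr{z(E^n)=Z}.
\]

Instead of forbidding excess leakage, one may count it as a failure. We consider both criteria.

\begin{defi}
Let $p_n(R,D,L,\delta)$ be the supremum of $\Pr\{d(A^n,\hat A^n)\le D\}$ over all $(L,\delta)$-secure $(n,R)$-codes. Let $\bar p_n(R,D,L)$ be the supremum, over all $(n,R)$-codes and all conditional laws $s$, of the probability of the event
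\begin{equation}\label{eq:event}
d(A^n,\hat A^n)\le D\quad\text{and}\quad f(W|A^n)\le2^{nL}s(W|E^n).
\end{equation}
\end{defi}

\subsection{Main Results}

A \emph{test law} is a joint law $Q$ of $(U,V,A,B,E,\hat A)$ such that $U$ is a function of $V$, $Q_{AB}\ll P_{AB}$, $Q_{AE}\ll P_{AE}$, and $\bE_Q\,d(A,\hat A)\le D$. No Markov condition is required. With all information quantities computed under $Q$, define
\begin{align*}
K&=\KL(Q_{AB}\|P_{AB})+I(V;B|A)+I(\hat A;A|VB),\\
K_E&=\KL(Q_{E|UA}\|P_{E|A}),\\
r&=I(V;A)-I(V;B),\\
\ell&=r+I(U;B)-I(U;E),\\
\Gamma&=K+\max\{0,\ r-R,\ \ell-L\}.
\end{align*}
For any real $L$, set
\[
F(R,D,L)=\min_{Q:\,K_E=0}\Gamma,\qquad
\bar F(R,D,L)=\min_{Q}\,(\Gamma+K_E).
\]
Both minima are over test laws, and both are $+\infty$ if $D<d_{\min}$. The following theorems are proved in Section~\ref{sec:proofs}.

\begin{theo}\label{th:main}
For every source law $P$ and all $R\ge0$, $D\ge d_{\min}$, $L>0$ and $0<\delta<1$,
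\[
\lim_{n\to\infty}-\frac1n\log p_n(R,D,L,\delta)=F(R,D,L).
\]
Deterministic codes attain the exponent.
\end{theo}

\begin{theo}\label{th:joint}
If $B\mkv A\mkv E$ under $P$, then for all $R\ge0$, $D\ge d_{\min}$ and $L>0$,
\[
\lim_{n\to\infty}-\frac1n\log\bar p_n(R,D,L)=\bar F(R,D,L).
\]
\end{theo}

The term $K$ is the exponent of the event that the source, Bob's observation and Bob's estimate happen to follow $Q$. The terms $r$ and $\ell$ are the rate and the leakage of a code designed for $Q$. The two excesses are combined by a maximum because discarding a random subset of the messages shrinks the message set and Eve's lists by the same factor.

The next theorem shows that the boundary of $\cR^*$ is a sharp threshold.

\begin{theo}\label{th:threshold}
Let $P$ be arbitrary, let $R,D,\Delta\ge0$, and put $L=H_P(A|E)-\Delta$.
\begin{enumerate}
\item[(i)] $(R,D,\Delta)\in\cR^*$ if and only if $F(R,D,L)=0$.
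\item[(ii)] If $(R,D,\Delta)\in\cR^*$, then $p_n(R+\epsilon,D+\epsilon,L+\epsilon,\delta)\to1$ for all $\epsilon>0$ and $0<\delta<1$.
\item[(iii)] If $(R,D,\Delta)\notin\cR^*$, there is $\gamma>0$ such that, for all $n$, every $(n,R)$-code satisfies
\[
\pr{d(A^n,\hat A^n)\le D\ \text{ and }\ \frac1n\log\frac1{P(A^n|W,E^n)}\ge\Delta}\le3\cdot2^{-n\gamma},
\]
where $P(a^n|w,e^n)$ is Eve's posterior under the code.
\end{enumerate}
\end{theo}

The random variable compared with $\Delta$ in (iii) has the equivocation rate as its mean. Thus, outside $\cR^*$ and except with exponentially small probability, either Bob misses his distortion level or the source is among Eve's $2^{n\Delta}$ most likely candidates.

The auxiliary alphabets can be bounded as follows.

\begin{prop}\label{prop:card}
Let $N=|\cA||\cB||\cE|$ and $D\ge d_{\min}$. Both minima are attained by test laws in which $U$ takes at most $N+5$ values and $V$ takes at most $(N+5)(N+3)$ values.
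\end{prop}

\section{Special Cases of Interest}

Expanding the definitions gives three identities, used here and in the proofs:
\begin{align}
K&=\bE[-\log P(A,B)]-H(A)+\big[H(A|V)-H(B|V)\big]-H(A|VB\hat A),\label{eq:K}\\
r&=H(A)-H(B)-\big[H(A|V)-H(B|V)\big],\label{eq:r}\\
\ell&=H(A)-H(E)-\big[H(A|V)-H(B|V)\big]+\big[H(E|U)-H(B|U)\big].\label{eq:l}
\end{align}
The variable $E$ enters $\Gamma$ and $K_E$ only through $Q_{UAE}$. In computing $F$ we may therefore take $E$ to be the output of $P_{E|A}$ with input $A$, independent of everything else given $A$. We do so throughout this section.

\subsection{No Secrecy Constraint}

If $L\ge R$, every code is secure, as a uniform $s$ shows. A constant $U$ then gives $\ell-L\le r-R$, so
\[
F(R,D,L)=\min_Q\big(K+[I(V;A)-I(V;B)-R]_+\big).
\]
Theorem~\ref{th:main} thus contains the Wyner--Ziv exponent of~\cite{watanabe}.

\subsection{Lossless Secure Source Coding}

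\begin{coro}\label{coro:lossless}
For Hamming distortion,
\[
F(R,0,L)=\min_{Q_{UAB}}\Big(\KL(Q_{AB}\|P_{AB})+\max\big\{I(U;B|A),\ H(A|B)-R,\ H(A|B)+I(U;B)-I(U;E)-L\big\}\Big).
\]
\end{coro}

Here $\hat A=A$, so~\eqref{eq:K} and~\eqref{eq:r} give $K+r=\KL(Q_{AB}\|P_{AB})+H(A|B)$ for every $V$. Moreover $K\ge\KL(Q_{AB}\|P_{AB})+I(U;B|A)$, with equality for $V=(U,A)$. The corollary follows from $\Gamma=\max\{K,\,K+r-R,\,K+\ell-L\}$.

\subsection{Bob Has No Side Information}

\begin{coro}
If $B$ is constant, then
\[
F(R,D,L)=\min\Big(\KL(Q_A\|P_A)+\max\big\{0,\ I(V;A)-R,\ I(V;A|E)-L\big\}\Big),
\]
where the minimum is over $Q_{VA}$ and functions $\hat A(V)$ with $\bE_Q\,d(A,\hat A)\le D$.
\end{coro}

To see this, replace both $U$ and $V$ by $(V,\hat A)$. Then $K$ decreases by $I(\hat A;A|V)$, while $r$ and $\ell$ increase by at most that amount.

\section{Proofs of the Main Results}\label{sec:proofs}

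\subsection{Proof of Achievability}

The direct parts of Theorems~\ref{th:main} and~\ref{th:joint} follow from the next proposition on letting $\epsilon\to0$.

\begin{prop}\label{prop:ach}
Let $R\ge0$, $L>0$ and $\epsilon>0$, and let $Q$ be a test law. There is a sequence of deterministic $(n,R)$-codes and conditional laws $s$ with the following properties.
\begin{enumerate}
\item[(i)] $\Pr\{d(A^n,\hat A^n)\le D\}\dge2^{-n(\Gamma+\epsilon)}$.
\item[(ii)] If $K_E=0$, the codes are $(L,\delta_n)$-secure with $\delta_n\to0$.
\item[(iii)] If $B\mkv A\mkv E$ under $P$, the event~\eqref{eq:event} has probability $\dge2^{-n(\Gamma+K_E+\epsilon)}$.
\end{enumerate}
\end{prop}

\emph{Proof:}
Round each probability of $Q_{VAB\hat A}$ down to a multiple of $1/n$, and put the remaining mass on a point of the support with least distortion. This gives a type $Q_n$ within $O(1/n)$ of $Q_{VAB\hat A}$, with no larger support and with distortion at most $D$. Call a tuple of sequences \emph{matched} if its joint type is the corresponding marginal of $Q_n$. Let $T_A$ and $T_B$ be the sets of matched $a^n$ and matched $b^n$.

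\subsubsection{Construction of one cell}

Choose a set $\cC_U$ of $\dle2^{nI(U;B)}$ sequences such that every $b^n\in T_B$ is matched with some $u^n\in\cC_U$. For each $u^n\in\cC_U$, choose $\dle2^{nI(V;B|U)}$ sequences $v^n$ such that every $b^n$ matched with $u^n$ forms a matched triple $(u^n,v^n,b^n)$ with one of them.

Both choices are instances of type covering. In the second, for example, a uniformly drawn $v^n$ matched with $u^n$ serves a given $b^n$ with some probability $q\dge2^{-nI(V;B|U)}$. After $\lceil n^2/q\rceil$ independent draws, some $b^n$ remains unserved with probability at most $|\cB|^n\exp(-n^2)$, which is less than one for large $n$.

Let $\cC_V$ be the set of all chosen $v^n$, so that $|\cC_V|\dle2^{nI(V;B)}$. For $b^n\in T_B$, fix a matched $v(b^n)\in\cC_V$ and then a sequence $g_0(b^n)\in\hat\cA^n$ such that $(v(b^n),b^n,g_0(b^n))$ is matched. Define $g_0$ arbitrarily outside $T_B$. Let
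\begin{align*}
\cS&=\{(a^n,b^n):\ b^n\in T_B,\ (v(b^n),a^n,b^n,g_0(b^n))\text{ is matched}\},\\
\cA_0&=\{a^n:\ (a^n,b^n)\in\cS\text{ for some }b^n\},\\
\cE_0&=\{e^n:\ \text{for some }u^n\in\cC_U,\text{ the type of }(u^n,e^n)\text{ is within }n^{-1/3}\text{ of }Q_{UE}\}.
\end{align*}
Every pair in $\cS$ satisfies $d(a^n,g_0(b^n))\le D$. There are $\dge2^{n(H(B)+H(A|VB\hat A))}$ such pairs, each of probability $\dge2^{-n\bE[-\log P(A,B)]}$. By~\eqref{eq:K} and~\eqref{eq:r},
\begin{equation}\label{eq:cell}
P^n(\cS)\dge2^{-n(K+r)}.
\end{equation}

Let $\pi$ be a uniformly random permutation of the $n$ coordinates. We have $\cA_0\subset T_A$, $|\cA_0|\dle2^{n(I(V;B)+H(A|V))}$ and $|\cE_0|\dle2^{n(I(U;B)+H(E|U))}$. Every type class that meets $\cE_0$ has size $\dge2^{nH(E)}$. Hence, uniformly in $a^n$ and $e^n$,
\begin{equation}\label{eq:density}
\pr{a^n\in\pi\cA_0}\dle2^{-nr},\qquad
\pr{e^n\in\pi\cE_0}\dle2^{n(\ell-r)}.
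\end{equation}

Each $a^n\in\cA_0$ is matched with some $u^n\in\cC_U$. Consider the sequences $e^n$ whose conditional type given $(u^n,a^n)$ is a fixed approximation of $Q_{E|UA}$ within $O(1/n)$, with no larger support. They lie in $\cE_0$ for large $n$. Thus, uniformly on $\cA_0$,
\begin{equation}\label{eq:eve}
\pr{E^n\in\cE_0\,|\,A^n=a^n}\dge2^{-nK_E}.
\end{equation}
If $K_E=0$, this probability tends to one uniformly, by Chebyshev's inequality.

\subsubsection{Codebook generation}

Put $m=\min\{r,\ R,\ L+r-\ell\}$, so that $\Gamma=K+r-m$.

If $m\le\epsilon$, use a single message and the decoder $g_0$. This code leaks nothing, and~\eqref{eq:cell} gives all three claims.

Otherwise let $M=\lfloor2^{n(m-\epsilon)}\rfloor$ and draw independent uniform permutations $\pi_1,\dots,\pi_M$. The messages are $0,1,\dots,M$. Since $m\le R$, there are at most $2^{nR}$ of them for large $n$.

\subsubsection{Encoding and decoding}

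If $a^n\in\pi_w\cA_0$ for exactly one $w$, Alice sends that $w$. Otherwise she sends $0$. On receiving $w\ge1$, Bob outputs $\pi_wg_0(\pi_w^{-1}b^n)$. On receiving $0$, he outputs a fixed sequence.

\subsubsection{Distortion at Bob}

Let $\rho$ be the probability, for given permutations, that $W\ge1$ and $(A^n,B^n)\in\pi_W\cS$. On this event the distortion is at most $D$. Permutations preserve $P^n$. A union bound over the other cells, together with~\eqref{eq:density} and $m\le r$, gives for large $n$
\[
\bE\rho\ \ge\ M\,P^n(\cS)\Big(1-M\max_{a^n}\pr{a^n\in\pi\cA_0}\Big)\ \ge\ \tfrac12M\,P^n(\cS)\ \dge\ 2^{-n(\Gamma+\epsilon)}.
\]

\subsubsection{Leakage at Eve}

Define $\cL(e^n)=\{0\}\cup\{w\ge1:e^n\in\pi_w\cE_0\}$. The number of its nonzero elements is binomial. By~\eqref{eq:density} and $m\le L+r-\ell$, the mean $\mu$ of this number satisfies $\mu\dle2^{n(L-\epsilon)}$. With $k=\lfloor2^{nL}\rfloor$ and $n$ large,
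\[
\pr{|\cL(e^n)|>k}\le(3\mu/k)^k\le2^{-k}.
\]
Since $L>0$, the probability that some list has more than $k$ elements is doubly exponentially small. As $0\le\rho\le1$, we can fix permutations for which all lists have at most $k$ elements and $\rho\dge2^{-n(\Gamma+\epsilon)}$. This proves (i).

Let $s(\cdot|e^n)$ be uniform on $\cL(e^n)$. The leakage inequality in~\eqref{eq:event} holds whenever $W\in\cL(E^n)$. This always happens if $W=0$. If Alice sends $w\ge1$, then $a^n\in\pi_w\cA_0$, and~\eqref{eq:eve} applies after permuting. When $K_E=0$, this proves (ii). When $B\mkv A\mkv E$, the event defining $\rho$ and the event $W\in\cL(E^n)$ are independent given $A^n$, which proves (iii).
\eop

\subsection{Proof of Converse}

We prove the following bounds, which hold at every blocklength. For $0\le\kappa\le1/4$, let
\[
\xi(\kappa)=\kappa+h_2(\sqrt\kappa)+\sqrt\kappa\log|\cE|.
\]

\begin{prop}\label{prop:conv}
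Fix an $(n,R)$-code, a conditional law $s(w|e^n)$ and a real number $L$.
\begin{enumerate}
\item[(i)] Let $0\le\kappa\le1/4$, and let $\cG$ be the set of pairs $(a^n,w)$ such that
\[
\pr{f(w|a^n)\le2^{nL}s(w|E^n)\ \middle|\ A^n=a^n}\ge2^{-n\kappa}.
\]
Then $\Pr\{d(A^n,\hat A^n)\le D,\ (A^n,W)\in\cG\}\le2^{-n(F(R,D,L)-\xi(\kappa))}$.
\item[(ii)] If $B\mkv A\mkv E$ under $P$, the event~\eqref{eq:event} has probability at most $2^{-n\bar F(R,D,L)}$.
\end{enumerate}
\end{prop}

For an $(L,\delta)$-secure code, take $\kappa=-\frac1n\log(1-\delta)$. Then $\cG$ contains every pair and $\xi(\kappa)\to0$, which gives the converse of Theorem~\ref{th:main}. Part (ii) is the converse of Theorem~\ref{th:joint}.

Both parts rest on one lemma. Below, $P$ also denotes the law induced by the source and the code.

\begin{lemm}\label{lem:single}
Let $\tilde Q$ be a law of $(W,A^n,B^n,E^n,\hat A^n)$ under which~\eqref{eq:event} holds with probability one and
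\begin{equation}\label{eq:markov}
E^n\mkv(W,A^n)\mkv(B^n,\hat A^n).
\end{equation}
Suppose that
\[
c=\tfrac1n\KL\big(\tilde Q_{WA^nB^n\hat A^n}\|P_{WA^nB^n\hat A^n}\big)
\quad\text{and}\quad
c_E=\tfrac1n\KL\big(\tilde Q_{E^n|WA^n}\|P^n_{E|A}\big)
\]
are finite. Then there are a test law and a number $\sigma\ge0$ with $\Gamma\le c+\sigma$ and $K_E\le c_E-\sigma$.
\end{lemm}

\emph{Proof:}
All quantities are computed under $\tilde Q$. Define
\[
U_i=(W,E^{i-1},B_{i+1}^n),\qquad V_i=(U_i,A^{i-1}).
\]
Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U=(T,U_T)$, $V=(T,V_T)$ and $(A,B,E,\hat A)=(A_T,B_T,E_T,\hat A_T)$. Their law $Q$ is a test law: the distortion condition follows from~\eqref{eq:event}, and the support conditions from the finiteness of $c$ and $c_E$. Set
\[
\phi=\tfrac1n\KL(\tilde Q_{W|A^n}\|f),\qquad
\tau=H(A)-\tfrac1nH(A^n),\qquad
\sigma=H(E|AV)-\tfrac1nH(E^n|WA^n).
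\]
Clearly $\phi,\tau\ge0$.

\subsubsection{Cost of Eve's channel}

By~\eqref{eq:markov},
\[
H(E^n|WA^n)=H(E^n|WA^nB^n)\le\sum_{i=1}^nH(E_i|A_iV_i),
\]
so $\sigma\ge0$. Since $H(E|AU)\ge H(E|AV)$,
\[
K_E\le\bE[-\log P(E|A)]-H(E|AV)=c_E-\sigma .
\]

\subsubsection{Three entropy relations}

For any sequence $X^n$, telescoping $H(X^iB_{i+1}^n|W)$ over $i$ gives the identity of Csisz\'ar and K\"orner~\cite{ck78} in the form
\[
H(X^n|W)-H(B^n|W)=\sum_{i=1}^n\big[H(X_i|WX^{i-1}B_{i+1}^n)-H(B_i|WX^{i-1}B_{i+1}^n)\big].
\]
It requires no independence across time. The choices $X_i=E_i$ and $X_i=(A_i,E_i)$ give
\begin{align}
H(E|U)-H(B|U)&=\tfrac1n\big[H(E^n|W)-H(B^n|W)\big],\label{eq:t1}\\
H(A|V)-H(B|V)&=\tfrac1n\big[H(A^n|W)-H(B^n|W)\big]-\sigma.\label{eq:t2}
\end{align}
Next,
\begin{align*}
H(A^n|WB^n\hat A^n)+H(E^n|WA^n)
&\stackrel{(a)}{=}H(A^nE^n|WB^n\hat A^n)\\
&\stackrel{(b)}{\le}\sum_{i=1}^nH(A_iE_i|V_iB_i\hat A_i)\\
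&\le nH(A|VB\hat A)+nH(E|AV),
\end{align*}
where
\begin{itemize}
\item step $(a)$ uses~\eqref{eq:markov},
\item step $(b)$ uses the chain rule and the fact that $(V_i,B_i,\hat A_i)$ is a function of $(W,B^n,\hat A^n,A^{i-1},E^{i-1})$.
\end{itemize}
Therefore
\begin{equation}\label{eq:t3}
H(A|VB\hat A)\ge\tfrac1nH(A^n|WB^n\hat A^n)-\sigma .
\end{equation}

\subsubsection{Cost of success at Bob}

The true law of $(W,A^n,B^n,\hat A^n)$ is $P^n(a^n,b^n)f(w|a^n)g(\hat a^n|w,b^n)$. Hence
\begin{align*}
nc&=n\phi+n\bE[-\log P(A,B)]-H(A^n)-H(B^n|WA^n)+\KL\big(\tilde Q_{\hat A^n|WA^nB^n}\|g\big)\\
&\ge n\phi+n\bE[-\log P(A,B)]-H(A^n)-H(B^n|WA^n)+I(\hat A^n;A^n|WB^n)\\
&=n\phi+n\bE[-\log P(A,B)]-H(A^n)+H(A^n|W)-H(B^n|W)-H(A^n|WB^n\hat A^n).
\end{align*}
The inequality holds because $g$ does not depend on $a^n$. Now substitute~\eqref{eq:t2} and~\eqref{eq:t3} into~\eqref{eq:K}. The two terms $\sigma$ cancel, and comparison with the last display gives
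\begin{equation}\label{eq:Kbound}
K\le c-\phi-\tau .
\end{equation}

\subsubsection{Rate}

From~\eqref{eq:r}, \eqref{eq:t2} and $nH(B)\ge H(B^n)$,
\begin{equation}\label{eq:rbound}
r\le\tfrac1n\big[I(W;A^n)-I(W;B^n)\big]+\tau+\sigma\le R+\tau+\sigma .
\end{equation}

\subsubsection{Leakage at Eve}

We have
\begin{align}
\ell&\stackrel{(a)}{\le}\tfrac1n\big[I(W;A^n)-I(W;E^n)\big]+\tau+\sigma\nonumber\\
&\stackrel{(b)}{\le}\frac1n\,\bE\log\frac{\tilde Q(W|A^n)}{s(W|E^n)}+\tau+\sigma\nonumber\\
&\stackrel{(c)}{\le}L+\phi+\tau+\sigma,\label{eq:lbound}
\end{align}
where
\begin{itemize}
\item step $(a)$ uses~\eqref{eq:l}, \eqref{eq:t1}, \eqref{eq:t2} and $nH(E)\ge H(E^n)$,
\item step $(b)$ uses $H(W|E^n)\le\bE[-\log s(W|E^n)]$,
\item step $(c)$ uses~\eqref{eq:event} and the definition of $\phi$.
\end{itemize}
By~\eqref{eq:rbound} and~\eqref{eq:lbound}, $\max\{0,r-R,\ell-L\}\le\phi+\tau+\sigma$. Adding~\eqref{eq:Kbound} gives $\Gamma\le c+\sigma$.
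\eop

\emph{Proof of Proposition~\ref{prop:conv}:}
In each part, let $\rho$ be the probability to be bounded. We may assume $\rho>0$.

(i) Condition the true law of $(W,A^n,B^n,\hat A^n)$ on the event in the statement. Given these variables, with $(A^n,W)=(a^n,w)$, draw $E^n$ from $P^n_{E|A}(\cdot|a^n)$ conditioned on $f(w|a^n)\le2^{nL}s(w|E^n)$. The resulting law satisfies the hypotheses of Lemma~\ref{lem:single}, with $c=-\frac1n\log\rho$ and $c_E\le\kappa$. We obtain a test law with $\Gamma\le c+\kappa$ and $K_E\le\kappa$.

By Pinsker's and Jensen's inequalities, $E$ can be coupled with a variable $E'$ whose law given $(U,A)$ is $P_{E|A}$, in such a way that $\pr{E\ne E'}\le\sqrt\kappa$. Fano's inequality gives
\[
I(U;E)-I(U;E')\le H(E|E')\le h_2(\sqrt\kappa)+\sqrt\kappa\log|\cE|.
\]
Replacing $E$ by $E'$ makes $K_E$ zero, leaves $K$ and $r$ unchanged, and increases $\ell$ by at most this amount. Thus $F\le c+\xi(\kappa)$.

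(ii) Let $Q'$ be the true law of all five variables conditioned on~\eqref{eq:event}. Put $\tilde Q=Q'_{WA^nB^n\hat A^n}\,Q'_{E^n|WA^n}$. This law satisfies~\eqref{eq:markov}. It has the same $(A^n,\hat A^n)$ and $(W,A^n,E^n)$ marginals as $Q'$, so it also satisfies~\eqref{eq:event}. Since $B\mkv A\mkv E$, the true law of $E^n$ given the other variables is $P^n_{E|A}$. By the chain rule and the convexity of relative entropy,
\[
-\log\rho=\KL(Q'\|P)=nc+\KL\big(Q'_{E^n|WA^nB^n\hat A^n}\|P^n_{E|A}\big)\ge n(c+c_E).
\]
Lemma~\ref{lem:single} gives $c+c_E\ge\Gamma+K_E\ge\bar F$.
\eop

\subsection{Proof of Proposition~\ref{prop:card}}

By~\eqref{eq:K}--\eqref{eq:l}, the objectives and constraints are determined by $Q_{ABE}$ and the five numbers
\[
\bE\, d(A,\hat A),\quad H(A|V)-H(B|V),\quad H(A|VB\hat A),\quad H(E|U)-H(B|U),\quad K_E .
\]
These are $N+4$ real parameters. Each is an average over $u$ of a function of the conditional law given $U=u$. By Carath\'eodory's theorem, they can be preserved with at most $N+5$ values of $U$.

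For each remaining $u$, apply the same theorem to the law of $V$ given $U=u$, preserving $Q_{ABE|U=u}$ and the first three numbers. At most $N+3$ values are needed. The last two numbers depend only on $Q_{UABE}$, so they are preserved too.

We can therefore take $V=(U,V')$ with $U$ and $V'$ in fixed alphabets. The test laws then form a compact set on which $\Gamma$ and $K_E$ are continuous. Some test law has $K_E=0$: take $(A,\hat A)$ constant with distortion $d_{\min}$, take $V$ constant, and draw $(B,E)$ from $P_{BE|A}$. Both minima are thus attained.
\eop

\subsection{Proof of Theorem~\ref{th:threshold}}

(i) If $(A,B,E)\sim P$ and $U\mkv V\mkv A\mkv(B,E)$, then
\begin{equation}\label{eq:id}
r=I(V;A|B),\qquad \ell=H(A|E)-\big[H(A|VB)+I(A;B|U)-I(A;E|U)\big].
\end{equation}
Suppose that~\eqref{eq:vp} holds. If the bracket is negative, change $U$ to $V$, which turns the bracket into $H(A|VE)\ge0$. Replacing $V$ by $(U,V)$ now gives a test law with $K_E=\Gamma=0$.

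Conversely, suppose that $F(R,D,L)=0$. A minimizer has $K=K_E=0$, $r\le R$ and $\ell\le L$. Its $(V,A,B)$ and $(U,A,E)$ marginals are then those of $Q_{V|A}P_{ABE}$. Since $\hat A\mkv(V,B)\mkv A$, some function of $(V,B)$ has distortion at most $D$. Now~\eqref{eq:id} gives~\eqref{eq:vp}.

(ii) This part follows from the definition of $\cR^*$ by expurgation. Note that $L\ge0$. Take a deterministic code of some length $j$ that achieves $(R,D,\Delta)$ within $\epsilon/2$. Its message $W_0$ satisfies
\[
H(W_0|E^j)=jH(A|E)-H(A^j|W_0E^j)\le j(L+\epsilon/2).
\]
Apply it to $\lfloor n/j\rfloor$ consecutive blocks, and reconstruct the remaining symbols arbitrarily. Let $\cL(e^n)$ be the set of messages with $P(w|e^n)\ge2^{-n(L+3\epsilon/4)}$. By the law of large numbers, with probability tending to one the distortion is at most $D+\epsilon$ and $W\in\cL(E^n)$.

By Markov's inequality, the sequences $a^n$ with $\pr{W\notin\cL(E^n)|A^n=a^n}>\delta$ have vanishing total probability. Map them to one extra message, and add that message to every list. For large $n$, the result is an $(L+\epsilon,\delta)$-secure $(n,R+\epsilon)$-code whose success probability still tends to one.

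(iii) The event is empty if $D<d_{\min}$. Otherwise, part (i) shows that $\eta=F(R,D,L)/3$ is positive and finite. Choose $\kappa\in(0,1/4]$ with $\xi(\kappa)\le\eta$, and let $s(w|e^n)=P(w|e^n)$. By Bayes' rule,
\[
\frac{f(W|A^n)}{s(W|E^n)}=\frac{P(A^n|W,E^n)}{P^n(A^n|E^n)}.
\]
Define $\cG$ as in Proposition~\ref{prop:conv}, with $L+\eta$ in place of $L$. On the event in (iii), at least one of the following occurs.
\begin{itemize}
\item $-\log P^n(A^n|E^n)>n(H_P(A|E)+\eta)$. By Hoeffding's inequality, this has probability at most $2^{-n\gamma_0}$, where $\gamma_0>0$ depends only on $P$ and $\eta$.
\item $f(W|A^n)\le2^{n(L+\eta)}s(W|E^n)$ and $(A^n,W)\notin\cG$. This has probability at most $2^{-n\kappa}$, by the definition of $\cG$.
\item $d(A^n,\hat A^n)\le D$ and $(A^n,W)\in\cG$. The definition of $F$ gives $F(R,D,L+\eta)\ge2\eta$, so this has probability at most $2^{-n\eta}$ by Proposition~\ref{prop:conv}.
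\end{itemize}
Take $\gamma=\min\{\gamma_0,\kappa,\eta\}$.
\eop

\section{Application Example: A Binary Source with Erasures at Bob and Errors at Eve}

We return to the example of~\cite{vp}. The source is a uniform bit. Bob observes it through an erasure channel with erasure probability $\varepsilon\in(0,1)$. Eve observes it through a binary symmetric channel with crossover probability $p\in(0,1/2)$. We take Hamming distortion, $D=0$ and $R\ge1$, so that only the leakage limit matters.

When $\varepsilon\le2p$, Eve's channel is a degraded version of Bob's, and a constant $U$ attains all of $\cR^*$~\cite[Corollary~3]{vp}. The next proposition shows that this does not extend to the exponent. Define
\[
\Phi=\min_{0\le q\le1,\ 0\le x\le1/2}\Big(d_2(q\|\varepsilon)-(1-q)h_2(x)+h_2\big(p\star((1-q)x)\big)\Big).
\]
Let $(q^*,x^*)$ be a minimizer, and put $y=(1-q^*)x^*$ and $L_0=h_2(p\star y)-h_2(y)$.

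\begin{prop}
In this example, $L_0>0$ and $\Phi<-\log(1-\varepsilon/2)$. For $0<L\le L_0$,
\[
F(R,0,L)=\Phi-L,
\]
whereas every test law with constant $U$ has $\Gamma\ge-\log(1-\varepsilon/2)-L$.
\end{prop}

\emph{Proof:}
For $q=\varepsilon/(2-\varepsilon)$ we have $d_2(q\|\varepsilon)+q=-\log(1-\varepsilon/2)$. With $x=1/2$, the expression defining $\Phi$ equals this number minus $1-h_2(p\star\frac{1-q}2)$, which is positive. This proves the strict inequality. If $y=1/2$, then $q^*=0$ and $\Phi=-\log(1-\varepsilon)$, a contradiction. Hence $y<1/2$ and $L_0>0$.

In Corollary~\ref{coro:lossless}, the divergence plus the third entry of the maximum equals
\begin{equation}\label{eq:third}
\bE[-\log P(B|A)]-H(B|U)+H(E|U)+\big(1-H(E)\big)-L .
\end{equation}
Given $U=u$, let $q$ be the erasure probability. Let $x\le1/2$ be the probability of the less likely bit given that no erasure occurs. The first two terms of~\eqref{eq:third} then contribute $d_2(q\|\varepsilon)-(1-q)h_2(x)$. Each value of $A$ has conditional probability at least $(1-q)x$, so $H(E|U=u)\ge h_2(p\star((1-q)x))$. Since $H(E)\le1$, we get $F\ge\Phi-L$.

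For the reverse inequality, let $U$ be a uniform bit. With probability $q^*$, erase $B$ and set $A=U$. Otherwise let $A=B$ differ from $U$ with probability $x^*$. Then~\eqref{eq:third} equals $\Phi-L$. The second entry of the maximum is at most zero. The third entry exceeds the first by
\[
H(A|UB)+I(U;A)-I(U;E)-L=L_0-L\ge0 .
\]
Thus the third entry is the largest, and $F\le\Phi-L$.

Finally, if $U$ is constant, then
\[
\Gamma\ge K+r-L=\bE[-\log P(A,B)]-H(B)-L\ge-\log\sum_b\max_aP(a,b)-L,
\]
and the sum equals $1-\varepsilon/2$.
\eop

For instance, let $p=0.1$ and $\varepsilon=0.2$, which is a degraded pair. The choice $(q,x)=(0.14,0.4)$ gives $\Phi<0.138$, while $-\log(1-\varepsilon/2)\approx0.152$. The gain is possible because Bob succeeds on atypical erasure patterns. Under these patterns, his observation can say less about $U$ than the output of Eve's channel does.

\section{Summary and Discussions}

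We determined the exact strong converse exponent of secure lossy source coding for finite memoryless sources with arbitrary side information, under a positive leakage limit imposed on every source sequence. The exponent does not depend on the tolerance $\delta\in(0,1)$, and private randomization does not improve it. It vanishes exactly on the region of Villard and Piantanida. Outside that region, no code meets the distortion and equivocation levels together except with exponentially small probability.

Two questions remain open. First, Theorem~\ref{th:joint} assumes that the two observations are conditionally independent given the source. Without this assumption, the event~\eqref{eq:event} depends on the correlation between the two noises, and we do not know its exponent. Second, the exponent $\gamma$ in Theorem~\ref{th:threshold}(iii) is shown to be positive but is not claimed to be optimal.

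\end{document}
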